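\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\ind}{{\bf 1}}

\title{\bf How fast fractional quasi $p$-norms concentrate\\ without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tyukin, Grechuk, Mirkes and Gorban proved that the quasi $p$-norms of a vector with i.i.d.\ coordinates concentrate exponentially in the dimension $n$ and uniformly in $p$, provided that the coordinates have light tails and a finite negative moment. They left the dependent case open. We prove a deviation bound that holds simultaneously in $p$ for a class of distributions covering independent coordinates as well as laws with a logarithmic Sobolev or Poincar\'e inequality, under a small-ball condition on groups of at most $k$ coordinates. On this class the bound is optimal, up to constants, jointly in $n$, $k$, $p\le2$ and the confidence level. Dependence can destroy the exponential rate. For Lipschitz images of Gaussian vectors with bounded marginal densities, each fixed quasi-norm concentrates exponentially, but the best bound uniform in $p$ is $\exp(-cn^{1/4})$, even if every coordinate is uniform on $[0,1]$. For independent coordinates we obtain the bound $8\exp(-cn\delta^2)$ for a relative deviation $\delta$ at any $p$ in a bounded range, and in the i.i.d.\ case we show that a negative moment is necessary.
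\end{abstract}

\section{Introduction}

Nearest neighbour search, clustering and many other tools of data analysis need some points to be noticeably closer than others. In high dimension this often fails, because $\ell^p$ distances concentrate \cite{Beyer,BM}. Aggarwal, Hinneburg and Keim \cite{AHK} suggested the quasi-norms with $p\in(0,1)$ as a remedy, and later studies found mixed evidence for the proposal \cite{FWV,MAG}. Tyukin, Grechuk, Mirkes and Gorban \cite{TGMG} then showed that, for i.i.d.\ attributes with little mass near zero, no choice of $p$ prevents exponential concentration.

Attributes of real data are seldom independent, and \cite{TGMG} names the non-i.i.d.\ case as a problem for future work. A common model of dependent data is a Lipschitz image of a Gaussian vector, such as the output of a generative network \cite{SLTC}. The Euclidean norm of such a vector is well concentrated. This leads to the question studied here:

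\medskip
{\it If the attributes are dependent but classical norms still concentrate, how much can be gained by taking $p$ small?}

\subsection{Motivation and earlier bounds}

For a random vector $\bx=(x_1,\dots,x_n)$ and $p>0$, put
\[
\|\bx\|_p=\Big(\sum_{i=1}^n|x_i|^p\Big)^{1/p},\qquad \mu_p=\frac1n\sum_{i=1}^nE|x_i|^p,\qquad R_p=\frac{\|\bx\|_p}{(n\mu_p)^{1/p}}.
\]
Suppose that the $|x_i|$ are i.i.d.\ and non-constant, and that $Ee^{t_0|x_i|^{p_0}}$ and $E|x_i|^{-y_0}$ are finite for some $t_0,p_0,y_0>0$. The uniform concentration theorem \cite[Theorem 3]{TGMG} states that for each $\delta\in(0,1)$ there is an $f^*(\delta)>0$ with
\begin{equation}\label{eq:old}
\sup_{0<p\le p_0}\Prob(|R_p-1|\ge\delta)\le2\exp[-nf^*(\delta)].
\end{equation}
Its proof factorises a moment generating function, and so depends on independence.

As $p\to0$, the quantity $n^{-1/p}\|\bx\|_p$ tends to the geometric mean of the $|x_i|$. Concentration of this mean is known on spheres and $\ell^p$ balls \cite{GM,Aldaz,KPV}, whose laws can be represented through independent variables. For general dependent vectors, the closest results that we know are those of Bobkov and G\"otze \cite{BG} and of Adamczak and Wolff \cite{AW}. Under a logarithmic Sobolev inequality and a bound on the average marginal density, \cite[Theorem 1.2]{BG} shows that the empirical distribution function of the coordinates is within $\varepsilon$ of its mean, except with probability $4\varepsilon^{-1}e^{-cn\varepsilon^3}$. The paper \cite{AW} treats sums $\sum g(x_i)$ in which $g$ has a bounded derivative of some order. We use ideas from both. Neither result gives a bound uniform in $p$, since the relevant function $(t^p-1)/t^0p$, that is $(t^p-1)/p$, tends to $\log t$, which is unbounded at zero.

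\subsection{Contribution and structure of this work}

Our results strengthen \eqref{eq:old} as follows.
\begin{itemize}
\item[(i)] We replace the i.i.d.\ hypothesis by weaker assumptions and move the supremum over $p$ inside the probability (Theorem \ref{thm:upper}). The resulting estimate has a matching lower bound (Theorem \ref{thm:lower}).
\item[(ii)] We find the quantity that replaces $n$ in the exponent of \eqref{eq:old} (Theorem \ref{thm:speed}). Under a logarithmic Sobolev inequality with bounded marginal densities it is $n^{1/4}$, and this is attained with uniform marginals (Proposition \ref{prop:uniform}).
\item[(iii)] In the setting of \cite{TGMG}, we obtain a rate of the optimal order $\delta^2$ for all $\delta\in(0,1)$ and all $p\in(0,p_0]$ at once (Corollary \ref{cor:indep}). We also show that \eqref{eq:old} forces a finite negative moment (Proposition \ref{prop:necessary}).
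\end{itemize}
Section \ref{sec:general} contains the assumptions, the general estimate and its optimality. Section \ref{sec:uniform} derives the rates listed in Table \ref{tab:guide}. Section \ref{sec:discussion} discusses consequences and limitations, and Section \ref{sec:conclusion} summarises.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Class of distributions & Speed $V$ & Result\\
\hline\hline
Independent, light tails, a negative moment & $n$ & Corollary \ref{cor:indep}\\
Log-Sobolev, Assumption \ref{as:small} with $y=1$ & $(nk^3)^{1/4}$ & Theorem \ref{thm:speed}\\
Poincar\'e, Assumption \ref{as:small} with $y=1$ & $\min\{\sqrt n,(nk^3)^{1/5}\}$ & Theorem \ref{thm:speed}\\
Isotropic log-concave & $\sqrt n$ & Corollary \ref{cor:common}\\
\hline
\end{tabular}
\caption{A guide to the rates. For small fixed $\delta$, the worst-case probability that $|R_p-1|\ge\delta$ for some $p\in(0,p_0]$ is $e^{-\Theta(V)}$. In the last three rows $p_0=2$ and the coordinates have bounded second moments.}\label{tab:guide}
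\end{table}

\section{Main assumptions and the general estimate}\label{sec:general}

\subsection{Simultaneous concentration of quasi $p$-norms}

Fix $\beta\in\{1/2,1\}$, $p_0,y\in(0,\infty)$, $K\ge1$ and an integer $1\le k\le n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p_0,y,K$ and may change from line to line. Let $\nu$ be the average of the laws of the $|x_i|$, and write
\[
\nu(g)=\int g\,d\nu,\qquad S(g)=\frac1n\sum_{i=1}^ng(|x_i|)-\nu(g),\qquad \|Y\|_{L^s}=(E|Y|^s)^{1/s}.
\]
We often use Markov's inequality in the form $\Prob(|Y|>e\|Y\|_{L^s})\le e^{-s}$.

The first assumption takes the place of independence.

\begin{assume}\label{as:dep}
If $g,H:[0,\infty)\to\Real$ are bounded and Lipschitz, $|g|\le H$, and $|g'|\le H$ almost everywhere, then
\[
\|nS(g)\|_{L^s}\le Ks^\beta\Big\|\Big(\sum_{i=1}^nH(|x_i|)^2\Big)^{1/2}\Big\|_{L^s}\qquad\text{for all }s\ge2.
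\]
\end{assume}

The second controls large coordinates, and concerns only the largest exponent $p_0$.

\begin{assume}\label{as:large}
We have $\mu_{4p_0}\le K$. Whenever $s\ge2$ and $s^{2\beta}\le n$,
\[
\Prob\big(\|\bx\|_{p_0}^{p_0}>n\mu_{p_0}+Ks^\beta\sqrt n\big)\le e^{-s}.
\]
\end{assume}

The third limits the chance that up to $k$ given coordinates are small together. In particular, it excludes atoms at zero.

\begin{assume}\label{as:small}
For every set $J$ of at most $k$ indices and all $t_i>0$,
\[
\Prob(|x_i|\le t_i\text{ for all }i\in J)\le\prod_{i\in J}(Kt_i^y).
\]
\end{assume}

Recall that $\bx$ satisfies a logarithmic Sobolev inequality with constant $K_0$ if $\mathrm{Ent}\,f^2(\bx)\le2K_0E|\nabla f(\bx)|^2$, and a Poincar\'e inequality with constant $K_0$ if $\mathrm{Var}\,f(\bx)\le K_0E|\nabla f(\bx)|^2$. Here $f$ ranges over bounded locally Lipschitz functions and $|\nabla f|$ is the local Lipschitz constant. An $A$-Lipschitz map multiplies either constant by at most $A^2$. A standard Gaussian vector satisfies the first inequality with constant $1$. Products of standard Gaussian and standard Laplace laws satisfy the second with constant $4$ (see \cite{Ledoux}).

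\begin{proposition}\label{prop:examples}
(a) Suppose that the coordinates split into $\chi$ classes, each consisting of independent variables, and that $Ee^{t_0|x_i|^{p_0}}\le K_0$ and $E|x_i|^{-y_0}\le K_0$ for all $i$. Then Assumptions \ref{as:dep}--\ref{as:small} hold with $\beta=1/2$, $y=y_0/\chi$, $k=n$ and $K=K(\chi,t_0,K_0)$.

(b) Suppose that $Ex_i^2\le K_0$ for all $i$, and that $\bx$ satisfies a logarithmic Sobolev or a Poincar\'e inequality with constant $K_0$. Then Assumptions \ref{as:dep} and \ref{as:large} hold with $p_0=2$, $K=K(K_0)$, and $\beta=1/2$ or $\beta=1$ respectively.

(c) If every marginal of dimension $j\le k$ has a density bounded by $K_0^j$, then Assumption \ref{as:small} holds with $y=1$ and any $K\ge2K_0$.
\end{proposition}

\begin{proof}
(a) Symmetrisation and Khintchine's inequality in each class give Assumption \ref{as:dep} with constant $2\chi$. Bernstein's inequality for the subexponential variables $|x_i|^{p_0}$ in each class, followed by a union bound, gives Assumption \ref{as:large}. The event in Assumption \ref{as:small} is an intersection of $\chi$ events, one for each class. Its probability is at most the geometric mean of theirs, which is at most $\prod_{i\in J}(K_0t_i^{y_0})^{1/\chi}$.

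(b) The two inequalities imply $\|f(\bx)-Ef(\bx)\|_{L^s}\le C\sqrt{K_0}\,s^\beta\||\nabla f(\bx)|\|_{L^s}$ for Lipschitz $f$ and $s\ge2$, with an absolute $C$ (see \cite{AS} and \cite[Section 3]{AW}). Taking $f=\sum g(|x_i|)$ gives Assumption \ref{as:dep}, and taking $f=x_i$ bounds $\mu_8$. Taking $f=\|\bx\|_2$ shows that $\|\bx\|_2\le\sqrt{n\mu_2}+eC\sqrt{K_0}s^\beta$ with probability at least $1-e^{-s}$. Squaring and using $s^\beta\le\sqrt n$ gives Assumption \ref{as:large}.

(c) Integrate the density over $\prod_{i\in J}[-t_i,t_i]$.
\end{proof}

For $q\in[0,p_0]$, the quantity that we estimate is
\[
D_q=\sup\{|R_p-1|:\ p>0,\ q\le p\le p_0\}.
\]
Given a confidence parameter $s$, put
\[
\tau=\frac{s^{2\beta}}n,\qquad\eta=\tau^{1/(y+2)},\qquad I_j(q)=\int_\eta^1t^{2q+y-3}|\log t|^j\,dt.
\]
Call $s$ \emph{admissible} if $s\ge2$ and $\eta\le1/e$. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:Delta}
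\Delta_q(s)=\sqrt{\tau I_0(q)}+\eta^{y+q}\min\Big\{\frac sk,\frac1q\Big\}.
\end{equation}
Restricting the integral $I_0(q)$ to $[1/2,1]$ and to $[\eta,2\eta]$ gives, with $c=c(p_0,y)$,
\begin{equation}\label{eq:basic}
I_0(q)\ge c(1+\eta^{2q+y-2}),\qquad\text{and so}\qquad\Delta_q(s)\ge c(\sqrt\tau+\eta^{y+q}).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\bx$ satisfy Assumptions \ref{as:dep}--\ref{as:small}. There are $c,C>0$, depending only on $p_0,y,K$, such that for every $q\in[0,p_0]$ and every admissible $s$ with $\Delta_q(s)\le c$,
\[
\Prob\big(D_q>C\Delta_q(s)\big)\le6e^{-s}.
\]
\end{theorem}

The proof needs two auxiliary results. The first is a Bernstein inequality in the spirit of the second-order bounds of \cite{AW}.

\begin{proposition}\label{prop:bernstein}
Let Assumption \ref{as:dep} hold and let $g,H$ be as in it. If $H\le B$ and $|H'|\le B$ almost everywhere, then for $s\ge2$,
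\[
\|S(g)\|_{L^s}\le K\sqrt{\tau\,\nu(H^2)}+2K^2B\tau.
\]
\end{proposition}

\begin{proof}
Let $Q=\|\sum H(|x_i|)^2\|_{L^s}^{1/2}$, so that $\|(\sum H(|x_i|)^2)^{1/2}\|_{L^s}\le Q$. Assumption \ref{as:dep} for the pair $(H^2,2BH)$ gives $Q^2\le n\nu(H^2)+2KBs^\beta Q$. Hence $Q\le\sqrt{n\nu(H^2)}+2KBs^\beta$. For the pair $(g,H)$ it gives $\|S(g)\|_{L^s}\le Ks^\beta Q/n$.
\end{proof}

The second bounds how far below a level $\eta$ the small coordinates can lie. Elementary symmetric polynomials were used in a related way in \cite{SSS}, to prove Chernoff bounds under limited independence.

\begin{proposition}\label{prop:deep}
Let Assumption \ref{as:small} hold. For $\eta,s>0$, put $m=n\eta^y$ and $N=\#\{i:|x_i|\le\eta\}$. With probability at least $1-2e^{-s}$,
\[
W:=\frac y2\sum_{i:\,|x_i|\le\eta}\log\frac\eta{|x_i|}\le2Km+s+\frac{Ns}k.
\]
\end{proposition}

\begin{proof}
Let $f(t)=(\eta/t)^{y/2}\ind\{t\le\eta\}$ and $\zeta_i=f(|x_i|)$. Write $f(t)=\int_0^\infty\ind\{f(t)\ge u\}\,du$. Each set $\{f\ge u\}$ is an interval $(0,t(u)]$, so Assumption \ref{as:small} gives, for $|J|\le k$,
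\[
E\prod_{i\in J}\zeta_i\le\Big(K\int_0^\eta f(t)\,yt^{y-1}dt\Big)^{|J|}=(2K\eta^y)^{|J|}.
\]
Thus the elementary symmetric polynomials $\sigma_j$ of $\zeta_1,\dots,\zeta_n$ satisfy $E\sigma_j\le(2Km)^j/j!$ for $0\le j\le k$. By Markov's inequality, with probability at least $1-2e^{-s}$,
\[
\sum_{j=0}^k\sigma_j\le e^{s+2Km}\qquad\text{and}\qquad\sigma_k\le e^s\Big(\frac{2eKm}k\Big)^k.
\]
Exactly $N$ of the $\zeta_i$ are non-zero, and their product is $e^W$. If $N\le k$, then $e^W=\sigma_N$, and so $W\le s+2Km$. If $N>k$, the inequality of arithmetic and geometric means gives
\[
\sigma_k\ge\binom Nke^{kW/N}\ge(N/k)^ke^{kW/N}.
\]
Hence $W\le Ns/k+N\log(2eKm/N)\le Ns/k+2Km$, since $\log(eu)\le u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\Delta=\Delta_q(s)$, $N(u)=\#\{i:|x_i|\le u\}$ and $G(u)=\nu([0,u])-N(u)/n$. For $0<p\le p_0$,
\[
Z(p):=\frac{\mu_p(R_p^p-1)}p=\int_0^\infty u^{p-1}G(u)\,du.
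\]
Put $T=\tau^{-1/(4p_0)}$. Let $Z_1,Z_2,Z_3,Z_4$ be the parts of this integral over $(0,\eta)$, $(\eta,1)$, $(1,T)$ and $(T,\infty)$. The functions $Z_2$ and $Z_3$ are smooth on all of $[0,p_0]$. Below, $q\le p\le p_0$.

\emph{Step 1: the interval $(0,\eta)$.} Apply Proposition \ref{prop:bernstein} with
\[
g(t)=\min\{1,(2-t/\eta)_+\},\qquad H(t)=\eta^{-1}\min\{1,(3-t/\eta)_+\},\qquad B=\eta^{-2}.
\]
Here $\nu(g)\le C\eta^y$, $\nu(H^2)\le C\eta^{y-2}$ and $\tau=\eta^{y+2}$. Since $N(\eta)\le\sum g(|x_i|)$, we get $\|N(\eta)\|_{L^s}\le Cm$ with $m=n\eta^y$. Also $s\le s^{2\beta}=m\eta^2\le m$. By Proposition \ref{prop:deep}, with probability at least $1-3e^{-s}$ we have $N(\eta)\le Cm$ and $W\le Cm(1+s/k)$. On this event, by \eqref{eq:basic},
\[
|Z_1(p)|\le\int_0^\eta u^{q-1}\Big(Ku^y+\frac{N(u)}n\Big)du\le C\eta^{y+q}+\frac{\eta^q}n\min\Big\{\frac{2W}y,\frac{N(\eta)}q\Big\}\le C\Delta.
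\]

\emph{Step 2: the interval $(\eta,1)$.} Let $\lambda=\log(1/\eta)\ge1$, and let $\bar t$ be the point of $[\eta,1]$ nearest to $t$. For $j\in\{0,1\}$, the $j$th derivative of $Z_2$ at $p$ equals $S(g)$, where
\[
g(t)=\int_1^{\bar t}u^{p-1}(\log u)^j\,du.
\]
Take $H(t)=1+\bar t^{\,p-1}|\log\bar t|^j$. Clearly $|g'|\le H$. If $p\le1$, the modulus of the integrand is non-increasing, so $|g|\le H$. If $p>1$, then $|g|\le1\le H$. We may take $B=C\lambda^j(1+\eta^{p-2})$.

Since $\nu([0,t])\le K\min\{t,1\}^y$, every continuous non-increasing $f\ge0$ satisfies $\nu(f)\le K\int_0^1f(t)yt^{y-1}dt$. For $p\le1$ we apply this to $H^2$, and for $p>1$ to its majorant $(1+|\log\bar t|^j)^2$. In both cases
\[
\nu(H^2)\le C\big(1+\lambda^{2j}\eta^{2p+y-2}+I_{2j}(p)\big).
\]
As $\tau\lambda\le\sqrt\tau$, Proposition \ref{prop:bernstein} gives
\begin{equation}\label{eq:Z2}
\|Z_2^{(j)}(p)\|_{L^s}\le C\Big(\sqrt\tau+\lambda^j\eta^{y+p}+\sqrt{\tau I_{2j}(p)}\Big),\qquad j=0,1.
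\end{equation}

To integrate this in $p$, note that $I_j(p)=\int_0^\lambda u^je^{-(2p+y-2)u}du$. So $I_j/I_0=EU^j$ for a variable $U\ge0$ with a log-concave density. Its tail function is log-concave and equals $1$ at $0$, whence $\Prob(U>u+u')\le\Prob(U>u)\Prob(U>u')$. Integrating over $u,u'>0$ gives $EU^2\le2(EU)^2$, that is, $I_0I_2\le2I_1^2$. Since $I_0'=-2I_1$, it follows that $\sqrt{I_2}\le-\sqrt2\,(\sqrt{I_0})'$. Therefore
\[
\int_q^{p_0}\sqrt{I_2(p)}\,dp\le\sqrt{2I_0(q)},\qquad\text{and also}\qquad\int_q^{p_0}\lambda\eta^{y+p}dp\le\eta^{y+q}.
\]
By \eqref{eq:Z2}, \eqref{eq:basic} and Minkowski's inequality,
\begin{equation}\label{eq:sup}
\Big\|\sup_{q\le p\le p_0}|Z_2(p)|\Big\|_{L^s}\le\|Z_2(q)\|_{L^s}+\int_q^{p_0}\|Z_2'(p)\|_{L^s}\,dp\le C\Delta.
\end{equation}
Thus $\sup_p|Z_2(p)|\le C\Delta$ with probability at least $1-e^{-s}$.

\emph{Step 3: the interval $(1,T)$.} Let $\hat t$ be the point of $[1,T]$ nearest to $t$. Then $Z_3^{(j)}(p)=S(g)$ with $g(t)=\int_1^{\hat t}u^{p-1}(\log u)^jdu$. For $j=0,1$ we may take $H(t)=C\hat t^{\,2p_0}$ and $B=CT^{2p_0}=C\tau^{-1/2}$. We have $\nu(H^2)\le C$ because $\mu_{4p_0}\le K$. Hence $\|Z_3^{(j)}(p)\|_{L^s}\le C\sqrt\tau$. Arguing as in \eqref{eq:sup}, $\sup_p|Z_3(p)|\le C\Delta$ with probability at least $1-e^{-s}$.

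\emph{Step 4: the interval $(T,\infty)$.} Let $Y=\int_T^\infty u^{p_0-1}(1-N(u)/n)\,du$. Since $T\ge1$,
\[
|Z_4(p)|\le Y+EY=Z_4(p_0)+2EY,\qquad EY\le K\int_T^\infty u^{-3p_0-1}du\le C\sqrt\tau.
\]
By Assumption \ref{as:large}, $Z(p_0)\le K\sqrt\tau/p_0$ with probability at least $1-e^{-s}$. If the events of Steps 1--3 also occur, then $Z_4(p_0)=(Z-Z_1-Z_2-Z_3)(p_0)\le C\Delta$.

\emph{Step 5: return to $R_p$.} We have shown that $\sup_p|Z(p)|\le C\Delta$ with probability at least $1-6e^{-s}$. Since $\nu([0,(2K)^{-1/y}])\le1/2$, we have $\mu_p\ge\frac12(2K)^{-p_0/y}$. If $\Delta$ is small enough, then $p|Z(p)|/\mu_p\le1/2$, and
\[
|\log R_p|=\frac1p\Big|\log\Big(1+\frac{pZ(p)}{\mu_p}\Big)\Big|\le\frac{2|Z(p)|}{\mu_p}\le C\Delta\le1.
\]
Hence $|R_p-1|\le2|\log R_p|\le C\Delta$ for all these $p$.
\end{proof}

\subsection{Optimality and the failure of uniform exponential concentration}

Both terms of \eqref{eq:Delta} are needed, however the quasi-norm is normalised. In the examples below, a single hidden variable pulls many coordinates towards zero at once.

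\begin{theorem}\label{thm:lower}
Let $p_0=2$, $\beta\in\{1/2,1\}$ and $y>0$. There are $K,c>0$, depending only on $y$, with the following property. For all $1\le k\le n$, all $p\in(0,2]$ and all admissible $s$, there is an exchangeable vector $\bx\in[0,1]^n$ satisfying Assumptions \ref{as:dep}--\ref{as:small} such that
\[
\Prob\Big(\Big|\log\frac{\|\bx\|_p}b\Big|\ge c\Delta_p(s)\Big)\ge ce^{-s}\qquad\text{for every }b>0.
\]
For $\beta=1/2$ this vector is a $K$-Lipschitz image of a standard Gaussian vector. For $\beta=1$ it satisfies a Poincar\'e inequality with constant $K$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $y$.

\emph{Step 1: the construction.} Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian variables with distribution function $\Phi$. Put $z_i=\Phi(\xi_i)^{1/y}$, so that $\Prob(z_i\le t)=t^y$ on $[0,1]$. The function $\Phi^{1/y}$ is Lipschitz, because $\Phi'/\Phi$ is bounded on $[0,\infty)$ and grows only linearly at $-\infty$. Let $r$ be independent of the $\xi_i$, standard Gaussian if $\beta=1/2$ and standard Laplace if $\beta=1$. In both cases
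\[
\Prob(r\le0)=\tfrac12,\qquad\Prob(r>s^\beta/2)\le e^{-s/8},\qquad\Prob(r\ge s^\beta)\ge ce^{-s}.
\]
Put $\rho=\frac12e^{-s/(8yk)}$. We shall choose a constant $A$ and a $1$-Lipschitz function $w$ on $[0,1]$ with $0\le w(t)\le(1-\rho)t$. Let $\Pi$ be the nearest point projection onto the centred Euclidean ball of radius $As^\beta$. Define
\[
\bv=(w(z_1),\dots,w(z_n)),\qquad\theta=\min\{1,r_+/s^\beta\},\qquad\bx=\bz-\theta\,\Pi(\bv).
\]
The vector $\bx$ is exchangeable. It is $2$-Lipschitz in $\bz$ and $A$-Lipschitz in $r$. Since $\Pi(\bv)$ is a multiple of $\bv$ by a factor in $[0,1]$, we always have $\rho z_i\le x_i\le z_i$, and $x_i\ge z_i/2$ when $r\le s^\beta/2$. The last two claims of the theorem follow, and Proposition \ref{prop:examples}(b) gives Assumptions \ref{as:dep} and \ref{as:large}. For $|J|\le k$,
\[
\Prob(x_i\le t_i\text{ for all }i\in J)\le\prod_{i\in J}(2t_i)^y+e^{-s/8}\prod_{i\in J}(t_i/\rho)^y\le2\prod_{i\in J}(2t_i)^y,
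\]
which gives Assumption \ref{as:small}.

\emph{Step 2: the choice of $w$.} Write $\Delta=\Delta_p(s)$ and
\[
\psi(t)=\frac{t^p-(t-w(t))^p}p=\int_{t-w(t)}^tu^{p-1}du.
\]
We find $w$ and a function $\omega:[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:w}
Ew(z_1)^2\le C\tau,\qquad E\omega(z_1)\ge c\tau,\qquad\psi\ge c\,\frac\Delta\tau\,\omega.
\end{equation}

Suppose first that the second term of \eqref{eq:Delta}, with $q=p$, is at least $\Delta/2$. Take
\begin{equation}\label{eq:collapse}
w(t)=(1-\rho)\min\{t,(2\eta-t)_+\},\qquad\omega(t)=t^2\ind\{t\le\eta\}.
\end{equation}
The first two bounds in \eqref{eq:w} follow from $\eta^{y+2}=\tau$. The third holds because, for $t\le\eta$,
\[
\psi(t)=t^p\,\frac{1-\rho^p}p\ge\frac12t^2\eta^{p-2}\min\Big\{\log\frac1\rho,\frac1p\Big\}\ge c\,t^2\,\frac{\eta^{y+p}}\tau\min\Big\{\frac sk,\frac1p\Big\}.
\]

Otherwise $\sqrt{\tau I}\ge\Delta/2$, where $I=I_0(p)$. Take
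\[
w(t)=\kappa\sqrt{\tau/I}\;t\max\{t,\eta\}^{p-2},\qquad\omega=w^2.
\]
By \eqref{eq:basic}, $\sqrt{\tau/I}\,\eta^{p-2}\le C$. So for a small constant $\kappa$ the function $w$ is $\frac12$-Lipschitz, and $w(t)\le t/2\le(1-\rho)t$. Next,
\[
Ew(z_1)^2=\kappa^2y\,\frac\tau I\Big(\frac{\eta^{2p+y-2}}{y+2}+I\Big),
\]
which lies between $c\tau$ and $C\tau$ by \eqref{eq:basic}. Finally, $u^{p-1}\ge t^{p-1}/2$ for $u\in[t/2,t]$, and $w(t)\le\kappa\sqrt{\tau/I}\,t^{p-1}$. Hence $\psi\ge(2\kappa)^{-1}\sqrt{I/\tau}\,w^2$, and \eqref{eq:w} follows.

\emph{Step 3: two separated values.} The sum $\sum\omega(z_i)$ has mean at least $cn\tau\ge c$, and its variance is at most its mean. By the Paley--Zygmund inequality it is at least half its mean with probability at least some constant $c_1>0$. By Markov's inequality, $\Prob(\|\bv\|_2>As^\beta)\le C/A^2$. Choose $A$ so that this is at most $c_1/2$.

Since $\log a-\log a'\ge a-a'$ for $0<a'\le a\le1$, there is a set of $\bz$ of probability at least $c_1/2$ on which $\Pi(\bv)=\bv$ and
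\[
\log\|\bz\|_p-\log\|\bz-\bv\|_p\ge\frac1n\sum_{i=1}^n\psi(z_i)\ge c_2\Delta.
\]
For each such $\bz$, one of these two logarithms is at distance at least $c_2\Delta/2$ from $\log b$. Now $\bx=\bz$ when $r\le0$, and $\bx=\bz-\bv$ when $r\ge s^\beta$. Both events are independent of $\bz$ and have probability at least $ce^{-s}$.
\end{proof}

The basic example in \cite{AHK,TGMG} is the uniform distribution on a cube. Keeping its marginals and changing only the dependence is enough to break \eqref{eq:old}.

\begin{proposition}\label{prop:uniform}
There is an absolute constant $C$ with the following property. For each $\delta\in(0,1)$ and all sufficiently large $n$, there is an exchangeable $C$-Lipschitz image of a standard Gaussian vector, with $n$ coordinates each uniform on $[0,1]$, for which
\[
\Prob(|R_p-1|\ge\delta)\ge\exp(-C_\delta n^{1/4})\qquad\text{for every }0<p\le n^{-1/4}.
\]
Here $C_\delta$ depends only on $\delta$.
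\end{proposition}

\begin{proof}
Use the construction above with $\beta=1/2$, $y=k=1$, the choice \eqref{eq:collapse}, and $s=an^{1/4}$ for a fixed $a\ge1$. Then $\eta=a^{1/3}n^{-1/4}$, and $\bx$ does not depend on $p$.

Fix $r$ and all $z_j$ with $j\ne i$. The $i$th coordinate of $\Pi(\bv)$ is a non-decreasing $1$-Lipschitz function of $v_i$. So $x_i$ increases with $z_i$ with slope at least $1-\theta(1-\rho)$. It follows that $x_i$ has a density bounded by $2+e^{-s/8}/\rho=4$. Its distribution function $F$ is therefore $4$-Lipschitz, and $t\le F(t)\le4t$ on $[0,1]$ because $0\le x_i\le z_i$.

The vector $(F(x_1),\dots,F(x_n))$ has uniform marginals and the required Lipschitz property. Step 3 applies to it with $\psi$ replaced by $\tilde\psi(t)=[F(t)^p-F(t-w(t))^p]/p\ge0$. For $s\ge12$ we have $4\rho\le e^{-s/16}$, so for $t\le\eta$,
\[
\tilde\psi(t)\ge t^p\,\frac{1-(4\rho)^p}p\ge c\,t^2\eta^{p-2}\min\{s,1/p\}.
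\]
Hence, with probability at least $ce^{-s}$, the new vector has $|\log R_p|\ge c\eta^{1+p}\min\{s,1/p\}$. For $p\le n^{-1/4}$ and large $n$ this is at least $ca^{1/3}/2$. Choose $a$ so that it exceeds $-\log(1-\delta)$.
\end{proof}

\section{Uniform concentration rates}\label{sec:uniform}

\subsection{General case}

We now fix the deviation $\delta$, as in \eqref{eq:old}. Define
\[
s_1=(k^{y+2}n^y)^{1/(y+2+2\beta y)},\qquad s_2=(nq^{1+2/y})^{1/(2\beta)},\qquad V=\min\big\{n^{1/(2\beta)},\max\{s_1,s_2\}\big\}.
\]

\begin{theorem}\label{thm:speed}
(a) Under Assumptions \ref{as:dep}--\ref{as:small}, for every $\delta\in(0,1)$ there is an $\varepsilon=\varepsilon(\delta,p_0,y,K)>0$ such that
\[
\Prob(D_q\ge\delta)\le8e^{-\varepsilon V}\qquad\text{for all }q\in[0,p_0].
\]
(b) Let $p_0=2$. There are $\delta_0,C>0$, depending only on $y$, such that for all $n\ge C$, $1\le k\le n$ and $q\in[0,2]$, one of the vectors of Theorem \ref{thm:lower} satisfies $\Prob(|R_p-1|\ge\delta_0)\ge e^{-CV}$ at a single positive $p\in[q,2]$.
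\end{theorem}

\begin{proof}
With $\gamma=2\beta y/(y+2)$, the definitions give
\begin{equation}\label{eq:scales}
\eta^y=(s/n^{1/(2\beta)})^\gamma,\qquad\eta^ys/k=(s/s_1)^{1+\gamma},\qquad\eta^y/q=(s/s_2)^\gamma.
\end{equation}

(a) Put $s=\varepsilon V$. If $s<2$ there is nothing to prove, since $e^2<8$. Otherwise $s$ is admissible when $\varepsilon$ is small. We have $\tau I_0(q)\le\tau\eta^{-2}\int_0^1t^{y-1}dt=\eta^y/y$. So \eqref{eq:scales} gives $\Delta_q(s)\le\sqrt{\varepsilon^\gamma/y}+\varepsilon^\gamma$. Apply Theorem \ref{thm:upper} with $\varepsilon$ small enough.

(b) For large $n$, the largest admissible value is $s_0=(e^{-y-2}n)^{1/(2\beta)}$. Put $s=\min\{s_0,2\max\{s_1,s_2\}\}$, so that $2\le s\le2V$. If $s=s_0$, take $p=2$; then $\Delta_p(s)\ge c$ by \eqref{eq:basic}. Otherwise take $p=\eta^y$. By \eqref{eq:scales}, $p\ge q$ and $s/k\ge1/p$, so
\[
\Delta_p(s)\ge\eta^p=p^{p/y}\ge e^{-1/(ey)}.
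\]
In both cases apply Theorem \ref{thm:lower} with $b=(n\mu_p)^{1/p}$.
\end{proof}

\begin{remark}
Let $\beta=1/2$. For fixed $q>0$ the speed $V$ is of order $n$, whatever the value of $k$. For $q=0$ it equals $n(k/n)^{(y+2)/(2y+2)}$. So our assumptions guarantee exponential concentration uniformly in $p$ exactly when $k$ is proportional to $n$.
\end{remark}

\subsection{Independent and locally dependent coordinates}

The next statement covers the setting of \eqref{eq:old}, where $\chi=1$. It also covers $m$-dependent sequences, where $\chi=m+1$. The coordinates need not be identically distributed.

\begin{corollary}\label{cor:indep}
Under the hypotheses of Proposition \ref{prop:examples}(a), there is a $c=c(\chi,t_0,p_0,y_0,K_0)>0$ such that for all $n\ge1$ and $\delta\in(0,1)$,
\[
\Prob\Big(\sup_{0<p\le p_0}|R_p-1|\ge\delta\Big)\le8\exp(-cn\delta^2).
\]
\end{corollary}

\begin{proof}
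Put $a=y_0/(4\chi)$ and $\tilde x_i=|x_i|^a$. By Proposition \ref{prop:examples}(a), this vector satisfies the three assumptions with $\beta=1/2$, $y=4$, $k=n$ and largest exponent $p_0/a$. Its ratios $\tilde R$ satisfy $R_p=\tilde R_{p/a}^{1/a}$. For these parameters $\Delta_0(s)\le\sqrt{\tau/2}+\tau\le2\sqrt{s/n}$. Apply Theorem \ref{thm:upper} with $s=cn\delta^2$ and $c$ small. The case $s<2$ is trivial.
\end{proof}

The order $\delta^2$ is optimal by \cite[Proposition 8]{TGMG}. The quadratic rates in \cite[Section 3.4]{TGMG} hold for one $p$ at a time, and for $\delta$ below a threshold that depends on $p$.

\begin{remark}
For bounded i.i.d.\ coordinates, \cite{TGMG} allows $p_0=\infty$. The simultaneous bound extends to this case, with a rate depending on $\delta$ and $\nu$. Let $B=\operatorname{ess\,sup}|x_1|$, and choose a finite $p_0$ with $\mu_{p_0}^{1/p_0}\ge B/(1+\delta/2)$. Power means increase with $p$. So on the event $D_0<\delta/2$, every $p\ge p_0$ satisfies $1-\delta<(1-\delta/2)/(1+\delta/2)\le R_p\le1+\delta/2$.
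\end{remark}

The absence of an atom at zero cannot replace the negative moment.

\begin{proposition}\label{prop:necessary}
Let the $x_i$ be i.i.d.\ with $0<\mu_{p_0}<\infty$. Suppose that, for some $\delta\in(0,1)$ and some $c,C>0$, we have $\Prob(|R_p-1|\ge\delta)\le Ce^{-cn}$ for all $n$ and all $p\in(0,p_0]$. Then $E|x_1|^{-y_0}<\infty$ for some $y_0>0$.
\end{proposition}

\begin{proof}
Obtain $\bx'$ from $\bx$ by replacing $x_1$ with an independent copy $x_1'$. With $d=\log\frac{1+\delta}{1-\delta}$,
\[
\Prob(\|\bx\|_p<e^{-d}\|\bx'\|_p)\le2Ce^{-cn}\qquad\text{for all }p\in(0,p_0].
\]
Fix $n$ and let $p\to0$. On the event $\{x_1=0\ne x_1'\}$ the ratio $\|\bx\|_p/\|\bx'\|_p$ tends to $0$. By Fatou's lemma this event has probability at most $2Ce^{-cn}$ for every $n$, and so $\Prob(x_1=0)=0$. The ratio then tends to $|x_1/x_1'|^{1/n}$ almost surely, and Fatou's lemma gives $\Prob(|x_1|<e^{-dn}|x_1'|)\le2Ce^{-cn}$. Choose $b>0$ with $\Prob(|x_1'|\ge b)\ge1/2$. Then $\Prob(|x_1|<be^{-dn})\le4Ce^{-cn}$ for all $n$, so any $y_0\in(0,c/d)$ will do.
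\end{proof}

\subsection{Some common classes of dependent distributions}

For log-concave vectors we use two recent theorems. Both concern an isotropic log-concave vector in $\Real^j$, that is, one with a log-concave density, mean zero and identity covariance. Its Poincar\'e constant is bounded by an absolute constant. This is the former Kannan--Lov\'asz--Simonovits conjecture; see \cite[Theorem 1.1]{BKL}, which builds on a criterion of Song and Zhang, and also \cite{BK}. Its density is bounded by $C^j$ with an absolute $C$. This is a standard equivalent form of the slicing theorem of Klartag and Lehec \cite{KL}.

\begin{corollary}\label{cor:common}
Let $p_0=2$ and $\delta\in(0,1)$.

(a) Let $\bx$ be as in Proposition \ref{prop:examples}(b), and let each $x_i$ have a density bounded by $K_0$. Then, with $c=c(K_0)$,
\[
\Prob(D_0\ge\delta)\le\begin{cases}8\exp[-c(n\delta^3)^{1/4}]&\text{under the logarithmic Sobolev inequality,}\\8\exp[-c(n\delta^3)^{1/5}]&\text{under the Poincar\'e inequality.}\end{cases}
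\]

(b) If $\bx$ is isotropic and log-concave, then $\Prob(D_0\ge\delta)\le8\exp[-c(n\delta^3)^{1/2}]$ with an absolute $c$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:examples}(b,c), the assumptions hold with $y=1$. We have $k=1$ in (a), and $k=n$, $\beta=1$ in (b). For $y=1$, $\Delta_0(s)\le(s^{2\beta}/n)^{1/3}(1+s/k)$. Apply Theorem \ref{thm:upper} with $s=c(n\delta^3)^{1/(2\beta+3)}$ in (a), and with $s=c(n\delta^3)^{1/2}\le k$ in (b). Again the case $s<2$ is trivial.
\end{proof}

The speed $\sqrt n$ in (b) is optimal. For independent Laplace coordinates of variance one, $\Prob(R_2\ge2)\ge\Prob(|x_1|\ge2\sqrt n)=e^{-2\sqrt{2n}}$.

\section{Discussion}\label{sec:discussion}

\subsection{Choosing $p$ from the data}

Since the supremum over $p$ is inside the probability, our bounds remain valid when $p$ is tuned on the sample. Consider $M$ independent copies of a vector as in the logarithmic Sobolev case of Corollary \ref{cor:common}(a). The difference of two copies satisfies the same hypotheses with $2K_0$ in place of $K_0$. So, with probability at least $1-4M^2\exp[-c(n\delta^3)^{1/4}]$, the ratio of the largest to the smallest pairwise $\ell^p$ distance is at most $(1+\delta)/(1-\delta)$ for every $p\in(0,2]$.

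\subsection{What a fractional exponent can gain}

Take $y=1$ and a large fixed $s$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for fixed $p$, the largest possible order of the typical fluctuations of $R_p$ is
\[
n^{-1/2}\ \text{ if }\tfrac12<p\le2,\qquad\sqrt{(\log n)/n}\ \text{ if }p=\tfrac12,\qquad n^{-(1+p)/3}\ \text{ if }0<p<\tfrac12.
\]
For independent coordinates, Corollary \ref{cor:indep} bounds the fluctuations by $Cn^{-1/2}$ for all $p$ at once. For dependent coordinates, an exponent $p\le1/2$ can therefore increase the order of the relative contrast. This gives limited support to the proposal of \cite{AHK}, although the contrast still tends to zero.

\subsection{Tightness of bounds}

Theorem \ref{thm:lower} concerns the worst case over our class, and particular distributions may concentrate faster. For example, we do not claim that the dependence on $\delta$ in Corollary \ref{cor:common}(b) is optimal. We have not computed the constants. For i.i.d.\ data and a single $p$, the exact exponential rates are those of \cite[Theorem 1]{TGMG}.

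\section{Conclusion}\label{sec:conclusion}

Uniform concentration of fractional quasi $p$-norms does not require independence, and it holds for all exponents simultaneously. Its speed depends on how many coordinates are known not to approach zero together. Under a logarithmic Sobolev inequality, density bounds on single coordinates give the speed $n^{1/4}$, while such bounds on groups of size proportional to $n$ restore the speed $n$ of the i.i.d.\ theory. Theorems \ref{thm:upper}--\ref{thm:speed} give the optimal order under the corresponding small-ball conditions for every group size. Dependent data with atoms at zero are not covered and remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{AW} R.~Adamczak and P.~Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, \emph{Probab. Theory Related Fields} 162 (2015); arXiv:1304.1826.
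\bibitem{AHK} C.~C. Aggarwal, A.~Hinneburg and D.~A. Keim, On the surprising behavior of distance metrics in high dimensional space, \emph{Proc. ICDT}, 2001.
\bibitem{AS} S.~Aida and D.~Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, \emph{Math. Res. Lett.} 1 (1994).
\bibitem{Aldaz} J.~M. Aldaz, Concentration of the ratio between the geometric and arithmetic means, arXiv:0807.4832.
\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan, A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728.
\bibitem{Beyer} K.~Beyer, J.~Goldstein, R.~Ramakrishnan and U.~Shaft, When is ``nearest neighbor'' meaningful?, \emph{Proc. ICDT}, 1999.
\bibitem{BM} G.~Biau and D.~M. Mason, High-dimensional $p$-norms, arXiv:1311.0587.
\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.
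\bibitem{BG} S.~G. Bobkov and F.~G\"otze, Concentration of empirical distribution functions with applications to non-i.i.d.\ models, \emph{Bernoulli} 16 (2010), 1385--1414.
\bibitem{FWV} D.~Fran\c cois, V.~Wertz and M.~Verleysen, The concentration of fractional distances, \emph{IEEE Trans. Knowl. Data Eng.} 19 (2007), 873--886.
\bibitem{GM} E.~Gluskin and V.~Milman, Note on the geometric-arithmetic mean inequality, in \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.
\bibitem{KPV} Z.~Kabluchko, J.~Prochno and V.~Vysotsky, Yet another note on the arithmetic-geometric mean inequality, arXiv:1810.06053.
\bibitem{KL} B.~Klartag and J.~Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{MAG} E.~M. Mirkes, J.~Allohibi and A.~N. Gorban, Fractional norms and quasinorms do not help to overcome the curse of dimensionality, \emph{Entropy} 22 (2020), 1105.
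\bibitem{SSS} J.~P. Schmidt, A.~Siegel and A.~Srinivasan, Chernoff--Hoeffding bounds for applications with limited independence, \emph{SIAM J. Discrete Math.} 8 (1995).
\bibitem{SLTC} M.~E.~A. Seddik, C.~Louart, M.~Tamaazousti and R.~Couillet, Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures, \emph{Proc. ICML}, 2020.
\bibitem{TGMG} I.~Y. Tyukin, B.~Grechuk, E.~Mirkes and A.~N. Gorban, When fractional quasi p-norms concentrate, arXiv:2505.19635.
\end{thebibliography}

\end{document}
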